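\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Fe}{\mathcal{F}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\bf The Optimal Error Exponent for Clustering Gaussian Autoregressions from $o(n)$ Sample Autocovariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time series are often compressed to $K$ sample autocovariances before they are clustered, as in the Wishart mixture model of Ren and Barnett. We show that this step can discard almost all of the error exponent. For two zero-mean stationary Gaussian AR($p$) groups and series of length $n$, we find the exact exponential rate of the smallest misclassification probability achievable from the first $K$ autocovariances, both for fixed $K$ and for $K\to\infty$ with $K=o(n)$. A condition on $p\times p$ matrices separates two cases: either $p+1$ autocovariances attain the Chernoff exponent of the complete data, or no $K=o(n)$ does. If the groups share an autoregressive factor $1-\rho z$ and their remaining spectra have a nonconstant difference, the best exponent over $K=o(n)$ is asymptotic to an explicit multiple of $\sqrt{1-\rho^2}$ as $\rho\uparrow1$, while the Chernoff exponent stays fixed. An example shows that the lower bound fails for $K$ proportional to $n$. We deduce the sharp threshold for exact recovery with known parameters. The scatter matrix of windows of length $p+1$, if it is not made Toeplitz, always attains the Chernoff exponent.
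\end{abstract}

\section{Introduction}

When a study follows many individuals over time, it is convenient to store and share a short summary of each record. Sample autocovariances are the usual choice for stationary series. Autocorrelation and partial autocorrelation distances, Yule-Walker coefficients and lag-window spectral estimates are all computed from them, and many clustering methods are built on these features \citep{piccolo,durso}.

\citet{ren} place the first $K$ sample autocovariances of each individual in a Toeplitz scatter matrix and fit a Wishart mixture model (WMM). Their Theorem 3.2 states that the memberships are consistent as the series length $n$ grows. It is natural to ask how far this can be improved by changing the degrees of freedom, adding lags, or replacing the Wishart density altogether. One might expect a good rule to be as accurate as one that sees the complete series, since the Gaussian AR($p$) likelihood depends on the data only through $p+1$ autocovariances and the first and last $p$ observations.

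Earlier work falls into two classes. The first concerns complete data. The error of the likelihood ratio rule for two Gaussian spectra decays at the Chernoff rate \citep{grenander,tecuapetla}, and Chernoff information governs clustering error in broad classes of mixtures \citep{dreveton}. \citet{lee} treat the related problem for mixtures of finite Markov chains. The second class concerns end effects. \citet{dahlhaus} and \citet{subbarao} show how they degrade untapered and Whittle-type estimators of peaked spectra. Closest to this paper, \citet{bgr} and \citet{bbb} prove large deviation principles for a single Toeplitz quadratic form, in which outlying eigenvalues alter the rate function. The first of these papers also shows that the Yule-Walker and least squares estimators have different rate functions. \citet{zamparo} allow general quadratic boundary terms. The observation that a few end values can change an exponential rate belongs to this literature. Its results describe particular statistics, however, and do not bound the error of an arbitrary classifier. Two laws can both charge a small ball and still be mutually singular inside it.

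We prove a lower bound that holds for every measurable function of $K=o(n)$ sample autocovariances, together with a matching upper bound. The main step constructs a common component of the two laws in a space of growing dimension. The resulting exponent can be smaller than the Chernoff exponent by an arbitrarily large factor, even when an AR(1) group is compared with an AR(2) group of the same innovation variance. We characterize the pairs of groups for which a loss occurs and find its sharp order and constant near a shared unit root. The loss comes from one step in the construction of the WMM, the replacement of a sum of outer products by a Toeplitz matrix.

Section \ref{methods} sets out the model, the variational problem that defines the exponent, and a competing summary. Section \ref{results} contains the main theorems, examples, and an application to exact recovery. Proofs are in the Appendix.

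\section{Methods}\label{methods}

\subsection{Autoregressive Groups and Notation}

An individual in group $g$ contributes $x=(x_0,\dots,x_{n-1})$ from a zero-mean stationary Gaussian AR($p$) process, $p\ge1$, with polynomial and spectral density
$$
a_g(z)=\sum_{k=0}^p a_{g,k}z^k=\frac{1}{\sigma_g}\Big(1-\sum_{k=1}^p\phi_g^{(k)}z^k\Big),\qquad f_g=|a_g|^{-2}.
$$
We assume that $a_g$ has no zeros in $|z|\le1$ and that different groups have different spectral densities. The law of $x$ is $P_g$. The innovation variance is constant within groups, as in the consistency theorem of \citet{ren}. Lower bounds for this model also hold in the larger model with individual variances.

Functions are defined on the circle $z=e^{i\omega}$. The symbol $\int$ denotes the average over the circle, $*$ is convolution, and $\|\cdot\|$ is the $L^2$ norm. A sequence is identified with its generating function, so that $x$ corresponds to $X(z)=\sum_t x_tz^t$. The Hardy space $H^2$ consists of the square summable sequences indexed by $t\ge0$, and $\Pi$ is the projection onto it. We write $T_n(f)$ and $T(f)$ for the $n\times n$ and semi-infinite Toeplitz matrices with symbol $f$. The \emph{first $K$ coefficients} of an even function $F$ are $\int Fz^{-k}$ for $0\le k<K$. The Fej\'er kernel $\Fe_K\ge0$ has coefficients $(1-|k|/K)_+$.

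The sample autocovariances are
$$
\hat\gamma(k)=\frac1n\sum_{t=0}^{n-1-k}x_tx_{t+k}=\frac1n\int|X|^2z^{-k}.
$$
The WMM uses $\mathbf S=[n\hat\gamma(|r-c|)]_{r,c=1}^K$, which is equivalent to $\hat\gamma=(\hat\gamma(0),\dots,\hat\gamma(K-1))$. For two groups define
$$
R_n(K)=\inf_{\hat g}\big\{P_1(\hat g=2)+P_2(\hat g=1)\big\}.
$$
The infimum is over all rules that depend on $x$ only through $\mathbf S$, and the rules may use the true parameters. Equivalently, $R_n(K)$ is the mass of the largest measure dominated by both laws of $\hat\gamma$.

\subsection{Bulk and Boundary Profiles}

A series can produce atypical autocovariances in two ways. Its bulk can follow a different spectral density $w$, or its first values can be displaced by $\sqrt n\,h$. A \emph{profile} is a pair $(w,h)$, where $w$ is continuous, even and positive, and $h\in H^2$ has real coefficients. Its \emph{total spectrum} is $F=w+|h|^2$, and its cost in group $g$ is
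$$
J_g(w,h)=D(w\|f_g)+\tfrac12Q_g(h),\qquad
D(w\|f)=\frac12\int\Big(\frac wf-1-\log\frac wf\Big),
$$
where
\begin{equation}\label{Q}
Q_g(h)=\|\Pi(\bar a_gh)\|^2=h^TT(f_g)^{-1}h=\|a_gh\|^2-\|\mathbf H_gh\|^2 .
\end{equation}
Here $\mathbf H_g=[a_{g,j+k}]_{1\le j\le p,\,0\le k<p}$, with $a_{g,k}=0$ for $k>p$, acts on $(h_0,\dots,h_{p-1})$. It returns the negative coefficients of $\bar a_gh$. The middle expression in \eqref{Q} follows from $T(f_g)^{-1}=T(a_g)T(\bar a_g)$.

Define
\begin{equation}\label{E}
E_K=\inf\,\max\{J_1(w_1,h_1),J_2(w_2,h_2)\},
\end{equation}
where the infimum is over pairs of profiles whose total spectra have the same first $K$ coefficients. Define $E_\infty$ in the same way, with equal total spectra.

\subsection{Competing Summaries}

The benchmark for the complete series is the Chernoff exponent
$$
C=\max_{0\le s\le1}\frac12\int\Big\{\log\Big(\frac s{f_1}+\frac{1-s}{f_2}\Big)+s\log f_1+(1-s)\log f_2\Big\}.
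$$
The objective is strictly concave and vanishes at both endpoints. At its maximizer $s\in(0,1)$, put
$$
1/f_*=s/f_1+(1-s)/f_2=|a_*|^2,
$$
where $a_*$ is the real polynomial of degree at most $p$ with no zeros in $|z|\le1$ and $a_*(0)=1/\sigma_*>0$. The first order condition gives $D(f_*\|f_1)=D(f_*\|f_2)=C$. Using $(f_*,0)$ for both groups in \eqref{E} shows that $E_K\le E_\infty\le C$.

We also consider the scatter matrix of complete windows and the negative conditional log-likelihood computed from it,
\begin{equation}\label{W}
\mathbf W=\sum_{t=p}^{n-1}(x_t,\dots,x_{t-p})^T(x_t,\dots,x_{t-p}),\qquad
\ell_g=\tfrac12a_g^T\mathbf Wa_g-(n-p)\log a_{g,0}.
\end{equation}
For $K=p+1$, each entry of $\mathbf W$ differs from the same entry of $\mathbf S$ by at most $p$ products of end values.

\section{Results}\label{results}

\subsection{Asymptotic Results}

The first theorem identifies the best exponent available from any sublinear number of lags.

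\begin{theorem}\label{thm1}
For fixed $K\ge1$, $-n^{-1}\log R_n(K)\to E_K$, and this exponent is attained by thresholding a linear combination of $\hat\gamma(0),\dots,\hat\gamma(K-1)$. Moreover $E_K\uparrow E_\infty$. If $K_n\to\infty$ and $K_n=o(n)$, then $-n^{-1}\log R_n(K_n)\to E_\infty$.
\end{theorem}

Whether anything is lost can be decided by a finite computation. Let $\mathbf A_*=[a_{*,j-k}]_{0\le j,k<p}$, a lower triangular matrix.

\begin{theorem}\label{thm2}
If
\begin{equation}\label{crit}
\|\mathbf H_g\mathbf A_*^{-1}\|_{\mathrm{op}}\le1\quad\text{for } g=1,2,
\end{equation}
then $E_K=C$ for all $K\ge p+1$. Otherwise $E_\infty<C$.
\end{theorem}

Thus, if $p+1$ autocovariances miss the Chernoff exponent, adding $o(n)$ more cannot restore it. The next theorem measures the loss for persistent series. The limit in $\rho$ is taken after the limit in $n$.

\begin{theorem}\label{thm3}
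Let $a_g(z)=(1-\rho z)b_g(z)$, where $b_1,b_2$ are fixed real polynomials with $b_g(0)>0$ and no zeros in $|z|\le1$. Put $v_g=|b_g|^{-2}$ and suppose that $v_2-v_1$ is not constant. Let $d$ be the sequence of its Fourier coefficients of orders $1,2,\dots$. Then $C>0$ does not depend on $\rho$, while
$$
\lim_{\rho\uparrow1}\frac{E_\infty}{\sqrt{1-\rho^2}}=c_*\in(0,\infty),
$$
where
$$
c_*^2=\max_{0\le s\le1}\ s(1-s)\big\{s\,b_1(1)^2+(1-s)\,b_2(1)^2\big\}\;d^TT\big((1-s)v_1+sv_2\big)^{-1}d .
$$
\end{theorem}

The choice $b_1=1$, $b_2=1-z/2$ compares an AR(1) with an AR(2) process, both with unit innovation variance. Even for this pair, $C/E_\infty\to\infty$.

\subsection{Examples}

For $p=1$, condition \eqref{crit} reads $|\phi_g^{(1)}|\sigma_*\le\sigma_g$. When $\sigma_1=\sigma_2$ it always holds, because $\sigma_*\le\sigma_1$ by Jensen's inequality.

Now take two AR(1) groups with a common coefficient $\rho$ and innovation variances $1$ and $\sigma^2>1$. Then
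$$
\sigma_*^2=\frac{\sigma^2\log\sigma^2}{\sigma^2-1},\qquad C=\tfrac12(\sigma_*^2-1-\log\sigma_*^2),
$$
and a loss occurs exactly when $|\rho|\sigma_*>1$. The profiles $(f_1,\sqrt{\sigma^2-1}/(1-\rho z))$ and $(f_2,0)$ have the same total spectrum, so
\begin{equation}\label{ar1}
E_\infty\le\tfrac12(\sigma^2-1)(1-\rho^2).
\end{equation}
For $\sigma^2=4$ we have $C\approx0.117$. The loss begins at $|\rho|\approx0.736$, and $E_\infty<0.030$ at $\rho=0.99$.

The mechanism is easy to see here. In group 1, a starting value near $\sqrt{n(\sigma^2-1)}$ has exponential cost equal to the right side of \eqref{ar1}. Its geometric decay supplies exactly the autocovariances that distinguish group 2.\footnote{The bivariate AR(1) rate function in Proposition 2.1 of \citet[February 2021 version]{karling} has no boundary term. At the autocovariances of group 2 it equals $(\sigma^2-1-\log\sigma^2)/2$, which exceeds the cost of this event when $|\rho|$ is near 1. We do not use that formula.}

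The same family shows that the range $K=o(n)$ in Theorem \ref{thm1} cannot be enlarged.

\begin{theorem}\label{thm4}
There are absolute constants $\sigma>1$ and $c>0$ with the following property. For two AR(1) groups with any common coefficient $|\rho|<1$ and innovation variances $1$ and $\sigma^2$, and for any $K_n\to\infty$ with $K_n\le n/4$, we have $R_n(K_n)\le2e^{-cK_n}$ for all large $n$.
\end{theorem}

For $K_n=\lfloor\kappa n\rfloor$ with $0<\kappa\le1/4$, the exponent is therefore at least $c\kappa$. By \eqref{ar1}, this exceeds $E_\infty$ when $\rho$ is close to 1.

\subsection{Application: Exact Recovery}

Consider $I$ independent individuals whose labels are drawn from $G\ge2$ fixed groups with fixed positive probabilities. Let $E_{\min}$ and $C_{\min}$ be the minima of $E_\infty$ and $C$ over pairs of groups. A procedure \emph{succeeds} if it returns the true partition.

\begin{theorem}\label{thm5}
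For two groups, the rule that minimizes $\ell_g$ in \eqref{W} has error $e^{-nC+o(n)}$, and no rule based on the complete series has a larger exponent. For $G$ groups, let $I\to\infty$ with $n/\log I\to\alpha\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $\alpha E_{\min}<1$ and $K=o(n)$, every procedure based on $\mathbf S_1,\dots,\mathbf S_I$ and the true parameters succeeds with probability tending to 0.
\item[(b)] If $\alpha E_{\min}>1$, some such procedure with fixed $K$ succeeds with probability tending to 1.
\item[(c)] If $\alpha C_{\min}>1$, minimizing $\ell_g$ for each individual succeeds with probability tending to 1. This remains true if the $a_g$ are replaced by any estimates that are consistent up to relabelling, even if they are computed from the same data.
\end{enumerate}
\end{theorem}

Part (a) applies to both EM algorithms of \citet{ren}, to their autocorrelation version, and to clustering by ACF, PACF or Yule-Walker distances. In the setting of Theorem \ref{thm3}, all of these need series that are longer than those sufficient for $\mathbf W$ by a factor of at least $C/E_\infty\sim C/(c_*\sqrt{1-\rho^2})$.

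\section{Conclusion}

For Gaussian autoregressive groups, we determined the best error exponent of any method that sees $o(n)$ sample autocovariances. It equals the Chernoff exponent exactly when \eqref{crit} holds, and it can be an arbitrarily small fraction of that exponent otherwise. No change to the mixture density, the degrees of freedom or the fitting algorithm removes this loss. Retaining the matrix $\mathbf W$ does remove it, and the size of the summary still does not grow with $n$.

These statements concern exponential rates and are compatible with the first order efficiency of Yule-Walker estimation. We have not determined the exponent when $K$ is proportional to $n$, or the optimal exponent when each individual has an unknown innovation variance.

\bigskip
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Proof of Theorem \ref{thm1}}

Besides textbook facts, we use two results.
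\begin{itemize}
\item[(T)] Let $q$ and $f$ be continuous and real, with $f\ge0$. The eigenvalues of $T_n(q)T_n(f)$ are bounded and asymptotically distributed as the values of $qf$. The largest converges to the top of the spectrum of $T(f)^{1/2}T(q)T(f)^{1/2}$ \citep[equation (1.4), Lemma 2.1 and Theorem 2.3]{bbb}.
\item[(G)] Under a centered Gaussian law, a finite intersection of closed symmetric convex sets has probability at least the product of their probabilities \citep{royen}.
\end{itemize}

\subsection{Merging Boundary Terms}

The first lemma is a form of the classical minimum delay property of outer functions \citep{robinson}.

\begin{lemma}\label{merge}
Let $\mu$ be a probability measure and $h_\theta\in H^2$. Suppose that $h\in H^2$ is outer and $|h|^2=\int|h_\theta|^2d\mu(\theta)$. Then $\|\mathbf H_gh\|^2\ge\int\|\mathbf H_gh_\theta\|^2d\mu$, and hence $Q_g(h)\le\int Q_g(h_\theta)d\mu$.
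\end{lemma}

\begin{proof}
Put $\Theta_\theta=h_\theta/h$, so that $\int|\Theta_\theta|^2d\mu=1$ almost everywhere on the circle. For $\mu$-almost every $\theta$ we have $\Theta_\theta\in L^2$. Since $h$ is outer, Smirnov's theorem gives $\Theta_\theta\in H^2$. Let $r=\bar a_gh-\Pi(\bar a_gh)$, a trigonometric polynomial with $\|r\|=\|\mathbf H_gh\|$. In
$$
\bar a_gh_\theta=\Theta_\theta\Pi(\bar a_gh)+\Theta_\theta r,
$$
the first term has no negative coefficients. Hence $\|\mathbf H_gh_\theta\|^2\le\|\Theta_\theta r\|^2$. Integrate in $\theta$ and use \eqref{Q}.
\end{proof}

We now show that $E_K\uparrow E_\infty$. Take a pair of profiles admissible for $E_K$, with costs at most $E_K+1/K$. Their masses $\int F$ are bounded uniformly in $K$, because $J_g\ge c\int F-c'$ for constants $c,c'>0$. Replace each $w$ by $\Fe_K*w$, and each nonzero $h$ by the outer function $\tilde h$ with $|\tilde h|^2=\Fe_K*|h|^2$. An outer function with even modulus can be taken to have real coefficients. The two total spectra are now equal. Consider
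$$
2J_g=\int F/f_g-\int\log(w/f_g)-1-\|\mathbf H_gh\|^2 .
$$
The first term changes by $O(1/K)$, since $1/f_g$ has degree at most $p$. The second does not increase, by Jensen's inequality. For the last, Lemma \ref{merge} with $h_\theta(z)=h(e^{i\theta}z)$ and Fej\'er weights gives
$$
\|\mathbf H_g\tilde h\|^2\ge\sum_{j,k<p}[\mathbf H_g^T\mathbf H_g]_{jk}\Big(1-\frac{|j-k|}K\Big)_+h_jh_k=\|\mathbf H_gh\|^2-O(1/K).
$$
Thus $E_\infty\le E_K+O(1/K)$.

\subsection{Upper Bound on the Error}

Fix $K$. We may assume $E=E_K>0$. Let $j_g(\gamma)$ be the infimum of $J_g$ over profiles whose total spectrum has first $K$ coefficients $\gamma$. Its domain is an open convex subset of $\mathbb R^K$ that does not depend on $g$. By Lemma \ref{merge} and the convexity of $D(\cdot\|f_g)$, the function $j_g$ is convex, and hence continuous.

The sets $\{j_1<E\}$ and $\{j_2<E\}$ are nonempty, open, convex and disjoint. So there are an even trigonometric polynomial $q$ of degree less than $K$ and a number $\tau$ such that $\int qF<\tau$ on the first set and $\int qF>\tau$ on the second. Choose group 2 when $\int q|X|^2\ge n\tau$. This rule thresholds a linear function of $\hat\gamma$.

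We have $j_1\ge E$ wherever $\int qF\ge\tau$, and this constraint is strictly feasible. Lagrange duality gives $\lambda\ge0$ such that, for all profiles,
\begin{equation}\label{dual}
J_1(w,h)\ge E+\lambda\Big\{\int q\,(w+|h|^2)-\tau\Big\}.
\end{equation}
Scaling $h$ in \eqref{dual} shows that $2\lambda T(q)\preceq T(f_1)^{-1}$. Fix $\theta\in(0,1)$. By (T), $w_\theta=f_1/(1-2\theta\lambda qf_1)$ is positive and continuous, and
\begin{align*}
\lim_n\frac1n\log\mathbb E_1e^{\theta\lambda\int q|X|^2}
&=-\frac12\int\log(1-2\theta\lambda qf_1)\\
&=\theta\lambda\int qw_\theta-D(w_\theta\|f_1)\le\theta(\lambda\tau-E).
\end{align*}
The last step uses $D\ge\theta D$ and \eqref{dual} with $h=0$. By Markov's inequality, the error under $P_1$ is at most $e^{-n\theta E+o(n)}$. The same argument with $(-q,-\tau)$ applies to $P_2$. Let $\theta\uparrow1$.

Since $R_n(K)$ is nonincreasing in $K$ and $E_K\uparrow E_\infty$, the upper bound for $K_n\to\infty$ also follows.

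\subsection{A Common Component of the Two Laws}

\begin{lemma}\label{common}
Let $1\le K=K_n=o(n)$. Let $(w,h)$ be a profile with $h$ a polynomial, and put $F_0=w+|h|^2$. Let $F$ be continuous and even, with $F\ge F_0+4\eta$ for some $\eta>0$, and put $\Delta=\int(F-F_0)$. There are probability measures $\nu_n$, depending only on $n$, $K$, $\eta$ and the first $K$ coefficients of $F$, such that uniformly over Borel sets $B\subset\mathbb R^K$,
$$
P_g(\hat\gamma\in B)\ge\exp\big\{-nJ_g(w,h)-n\|a_g\|_\infty^2\Delta-o(n)\big\}\,\nu_n(B).
$$
\end{lemma}

\begin{proof}
Put $L=\lceil\sqrt{nK}\rceil$, $N=n-L$ and $\epsilon=(L/n)^{1/4}$. Then $L/K\to\infty$, $L=o(n)$ and $\epsilon\to0$. Throughout, $n$ is large. Split $x=(y,u)$ with $y\in\mathbb R^N$ and $u\in\mathbb R^L$, so that $X=Y+z^NU$. We first place $y$ near the profile, and then use $u$ to reach any prescribed autocovariances nearby.

Let $\Omega$ be a grid of $ML$ equally spaced frequencies, where $M\ge16$ is a constant. Suppose that $r$ is a trigonometric polynomial of degree less than $2L$. By Bernstein's inequality, $\|r\|_\infty\le2\max_\Omega|r|$, and $r$ differs from its value at the nearest grid point by at most $(4\pi/M)\max_\Omega|r|$.

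\emph{Step 1: a good event for $y$.} Let $Y'$ consist of the last $L$ terms of $Y$. Let $\mathcal G$ be the event
$$
\Fe_L*|Y|^2\le n(F_0+\eta)\ \text{ everywhere},\qquad
\|y\|^2\ge n\Big(\int F_0-\eta\Big),\qquad
\|Y'\|_\infty\le\epsilon\sqrt n .
$$
We claim that
\begin{equation}\label{good}
P_g(\mathcal G)\ge e^{-nJ_g(w,h)-o(n)}.
\end{equation}

Let $\tilde P$ be the law of $y=\sqrt n\,h+\xi$, where $\xi\sim\mathrm N(0,T_N(w))$. Let $\Xi$ be the generating function of $\xi$, and let $\Xi'$ and $\Xi''$ consist of its last $L$ and first $2L$ terms. For each $\omega\in\Omega$, consider the three symmetric convex events
$$
(\Fe_L*|\Xi|^2)(\omega)\le n\{w(\omega)+\eta/4\},\qquad
|\Xi'(\omega)|\le\epsilon\sqrt n/2,\qquad
|\Xi''(\omega)|\le\epsilon\sqrt n/2 .
$$
The quadratic form in the first event has mean $N(\Fe_L*\Fe_N*w)(\omega)=n\{w(\omega)+o(1)\}$, uniformly in $\omega$. Its variance is at most $4nL\|w\|_\infty^2=o(n^2)$. The variables in the other two events have second moment at most $2L\|w\|_\infty=o(\epsilon^2n)$. So each event has probability at least $1/2$. By (G), their intersection has probability at least $2^{-3ML}=e^{-o(n)}$.

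Choose $M$ large in terms of $\eta$ and $w$. On the intersection, $\Fe_L*|\Xi|^2\le n(w+\eta/2)$ everywhere, and $\|\Xi'\|_\infty,\|\Xi''\|_\infty\le\epsilon\sqrt n$. As $h$ has fixed degree, $Y'=\Xi'$, and only $\Xi''$ contributes to the cross term $\Fe_L*(2\sqrt n\re(h\bar\Xi))$. That term is therefore $O(\epsilon n)$. Also $\Fe_L*|h|^2\to|h|^2$ uniformly. Hence the first and third conditions of $\mathcal G$ hold. The second fails with exponentially small probability, by the Hanson-Wright inequality and the Gaussian tail bound. Thus $\tilde P(\mathcal G)\ge e^{-o(n)}$.

The matrix $T_N(f_g)^{-1}$ differs from $T_N(1/f_g)$ only in two fixed $p\times p$ corner blocks. Factoring the Gaussian density backwards in time gives $h^TT_N(f_g)^{-1}h=Q_g(h)$. With Szeg\H o's theorem, these facts show that $\log(d\tilde P/dP_g)$ has mean $nJ_g(w,h)+o(n)$ under $\tilde P$. It is a quadratic polynomial in a standard Gaussian vector. Its quadratic part has bounded operator norm and its linear part has norm $O(\sqrt n)$. So, for each $\theta>0$, it exceeds its mean by $\theta n$ with exponentially small probability. A change of measure gives \eqref{good}.

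\emph{Step 2: the target set.} Let
$$
V=\frac{L\Fe_L-K\Fe_K}{L-K}.
$$
This kernel has coefficients $1$ for $|k|\le K$ and $0$ for $|k|\ge L$. Also $\int|V|\le2$, and $V*F\to F$ uniformly. Identify the real even trigonometric polynomials of degree less than $L$ with $\mathbb R^L$ through their first $L$ coefficients. In this space put
$$
\mathcal B=\{r:\|r\|_\infty\le\eta n\},\qquad \mathcal T=nV*F+\mathcal B .
$$
Let $\nu_n$ be the law of the first $K$ coefficients of $\psi/n$, where $\psi$ is uniform on $\mathcal T$. It depends only on the stated quantities.

Give $r$ independent $\mathrm N(0,\tau^2)$ coefficients, with $\tau=\eta n/(6\sqrt L)$. By Chebyshev's inequality, $|r(\omega)|\le\eta n/2$ with probability at least $1/2$ at each grid point. By (G), $r\in\mathcal B$ with probability at least $2^{-ML}$. The density of $r$ is at most $\tau^{-L}$, so
\begin{equation}\label{volume}
\vol(\mathcal T)^{1/L}\ge2^{-M}\tau,\qquad\text{where } \tau/\sqrt n\to\infty .
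\end{equation}

\emph{Step 3: every target is reached.} Fix $y\in\mathcal G$ and define
$$
\Psi(u)=|U|^2+V*\big\{|Y|^2+2\re(z^NU\overline{Y'})\big\}\in\mathbb R^L .
$$
The first $K$ coefficients of $\Psi(u)$ are exactly $n\hat\gamma$, because $z^NU\overline{(Y-Y')}$ contains only frequencies above $L$.

Comparing coefficients gives
$$
\Fe_K*\Fe_L=(1-K/L)\Fe_K+(K/L)\Fe_K*\Fe_K\ge(1-K/L)\Fe_K .
$$
Thus $\Fe_K*|Y|^2=O(n)$ uniformly on $\mathcal G$. Since $V-\Fe_L=K(\Fe_L-\Fe_K)/(L-K)$, it follows that $V*|Y|^2=\Fe_L*|Y|^2+o(n)$ uniformly. For $\psi\in\mathcal T$, the polynomial $\Lambda=\psi-V*|Y|^2$ therefore satisfies
$$
(2\eta-o(1))n\le\Lambda\le O(n).
$$

For $r\in\mathcal B$, the polynomial $\Lambda-r$ is strictly positive. Let $U_r$ be its Fej\'er-Riesz factor, normalized to have no zeros in $|z|\le1$ and $U_r(0)>0$. It has real coefficients and degree less than $L$, it depends continuously on $r$, and $\|U_r\|_\infty=O(\sqrt n)$. The map
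$$
r\mapsto V*\{2\re(z^NU_r\overline{Y'})\}
$$
takes values of supremum norm $O(\epsilon n)$, so it maps $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $r$. The coefficient vector $u$ of $U_r$ then satisfies $\Psi(u)=\psi$ and
$$
\|u\|^2=\int\psi-\|y\|^2-\int r\le n(\Delta+3\eta)\le2n\Delta .
$$

\emph{Step 4: the conditional law.} On the ball $\|u\|^2\le2n\Delta$, each coordinate of $\Psi$ has gradient of norm at most $2\|u\|+\|Y'\|=O(\sqrt n)$. By Hadamard's inequality and \eqref{volume}, the Jacobian determinant of $\Psi$ is at most $\vol(\mathcal T)$ in absolute value. By Step 3 and the area formula, every Borel set $A\subset\mathcal T$ satisfies
$$
\vol\{u:\|u\|^2\le2n\Delta,\ \Psi(u)\in A\}\ge\vol(A)/\vol(\mathcal T).
$$
On the same ball, the conditional density of $u$ given $y$ is
$$
\Big(\frac{a_{g,0}}{\sqrt{2\pi}}\Big)^L\exp\Big\{-\frac12\sum_{t=N}^{n-1}\Big(\sum_ka_{g,k}x_{t-k}\Big)^2\Big\}
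\ge\exp\Big\{-O(L)-\tfrac12\|a_g\|_\infty^2(2n\Delta+\epsilon^2n)\Big\}.
$$
Hence $P_g(\hat\gamma\in B\mid y)\ge e^{-n\|a_g\|_\infty^2\Delta-o(n)}\nu_n(B)$, uniformly over $y\in\mathcal G$. Combine this with \eqref{good}.
\end{proof}

\subsection{Lower Bound on the Error}

For fixed $K$, take a nearly optimal pair in \eqref{E} and truncate each $h_g$ to a polynomial of high degree. Restore the equality of the first $K$ coefficients by adding a small trigonometric polynomial to $w_2$. The costs change arbitrarily little. Apply Lemma \ref{common} to group $g$ with $F=w_g+|h_g|^2+4\eta$. The measure $\nu_n$ is the same for both groups, so
$$
R_n(K)\ge\exp\Big\{-n\max_g\big(J_g(w_g,h_g)+4\eta\|a_g\|_\infty^2\big)-o(n)\Big\}.
$$
Letting the approximation errors and $\eta$ tend to 0 gives $\limsup\{-n^{-1}\log R_n(K)\}\le E_K$.

For $K_n=o(n)$, start from a nearly optimal pair with equal total spectra and truncate the $h_g$. The new total spectra are continuous and arbitrarily close in $L^1$. Apply the lemma to both groups with $F=\max_g(w_g+|h_g|^2)+4\eta$. Both values of $\Delta$ can be made arbitrarily small, so $\limsup\{-n^{-1}\log R_n(K_n)\}\le E_\infty$. \qed

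\section{Proof of Theorem \ref{thm2}}

Put $q=1/f_1-1/f_2\ne0$. Then $1/f_1-1/f_*=(1-s)q$ and $1/f_2-1/f_*=-sq$. For a profile with total spectrum $F$, let $m=\frac12\int(F-f_*)q$. From \eqref{Q} and $D(f_*\|f_g)=C$ we obtain
\begin{equation}\label{identity}
J_g(w,h)=C+D(w\|f_*)+\tfrac12\big(\|a_*h\|^2-\|\mathbf H_gh\|^2\big)+
\begin{cases}(1-s)m,&g=1,\\-sm,&g=2.\end{cases}
\end{equation}
Multiplication by $a_*$ is triangular and invertible on $H^2$. So the minimum of $\|a_*h\|$ given $h_0,\dots,h_{p-1}$ is $\|\mathbf A_*(h_0,\dots,h_{p-1})^T\|$. Condition \eqref{crit} therefore says that $\|a_*h\|\ge\|\mathbf H_gh\|$ for all $h$ and both $g$.

Suppose that it holds and that $K\ge p+1$. Since $q$ has degree at most $p$, the two profiles of an admissible pair have the same $m$. Whatever the sign of $m$, one of the two costs in \eqref{identity} is at least $C$. Hence $E_K=C$.

Suppose instead that it fails, say for $g=1$. By density and scaling, there is a polynomial $h$ with $\|a_*h\|^2-\|\mathbf H_1h\|^2=-2$. Choose $t$ so that $\frac12\int(|h|^2+tq)q=1$. For small $\epsilon>0$, use the profiles
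$$
(f_*+\epsilon tq,\ \sqrt\epsilon\,h)\qquad\text{and}\qquad(f_*+\epsilon tq+\epsilon|h|^2,\ 0).
$$
Their total spectra are equal, $m=\epsilon$, and both divergences from $f_*$ are $O(\epsilon^2)$. By \eqref{identity}, both costs equal $C-s\epsilon+O(\epsilon^2)$. Hence $E_\infty<C$. \qed

\section{Proof of Theorem \ref{thm3}}

The exponent $C$ depends only on $f_1/f_2=v_1/v_2$, which proves the first claim. Put $\delta=1-\rho^2$ and $\|r\|_{(g)}^2=\|\Pi(\bar b_gr)\|^2=r^TT(v_g)^{-1}r$. This norm is equivalent to $\|r\|$ on $H^2$. Regard $d$ as an element of $H^2$, so that $v_2-v_1=\int(v_2-v_1)+2\re(zd)$. We first note that
\begin{equation}\label{cstar}
c_*=\inf_{M>0,\ r_1-r_2=d}\ \max_{g}\ \frac12\Big\{Mb_g(1)^2+\frac{\|r_g\|_{(g)}^2}{M}\Big\}.
\end{equation}
Indeed, both functions are jointly convex in $(M,r_1,r_2)$. By the minimax theorem, we may minimize their average with weights $(s,1-s)$ and then maximize over $s$. The minimum of $s\|r_1\|_{(1)}^2+(1-s)\|r_2\|_{(2)}^2$ subject to $r_1-r_2=d$ is
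$$
s(1-s)\,d^TT\big((1-s)v_1+sv_2\big)^{-1}d .
$$
Minimizing over $M$ gives \eqref{cstar}. Since $d\neq0$, we have $0<c_*<\infty$.

\emph{The boundary cost.} Let $\beta=(z-\rho)/(1-\rho z)$. It has modulus 1 on the circle, and $\beta r\to-r$ in $L^2$ for each fixed $r$, by dominated convergence. Every $h\in H^2$ can be written as $h=(m+zk)/(1-\rho z)$, with $m$ a constant and $k\in H^2$. We claim that, uniformly in $m$ and $k$,
\begin{equation}\label{bc}
Q_g(h)=\big(1+O(\sqrt\delta)\big)\big\{m^2\delta\,b_g(1)^2+\|\beta k\|_{(g)}^2\big\}.
\end{equation}
Let $e=1/(1-\rho z)$, the reproducing kernel of $H^2$ at $\rho$. We have $\bar a_gh=\bar b_g(m\bar z\beta+\beta k)$, $\Pi(\bar z\beta)=\delta e$ and $\Pi(\bar b_ge)=b_g(\rho)e$. Since $\|e\|^2=1/\delta$,
$$
Q_g(h)=m^2\delta\,b_g(\rho)^2+\|\beta k\|_{(g)}^2+2m\delta\,b_g(\rho)\,[\Pi(\bar b_g\beta k)](\rho).
$$
The function $r=\beta k$ vanishes at $\rho$, so
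$$
[\Pi(\bar b_gr)](\rho)=-\sum_jb_{g,j}\rho^{-j}\sum_{i<j}r_i\rho^i=O(\|k\|).
$$
Finally $2|m|\delta\|k\|\le\sqrt\delta\,(m^2\delta+\|k\|^2)$, which proves \eqref{bc}.

\emph{Upper bound.} Fix $M>0$ and a polynomial $r_1$, and let $r_2=r_1-d$, which is continuous. Such choices are dense in \eqref{cstar}. Put $m_1^2=M/\sqrt\delta$ and $m_2^2=m_1^2-\int(v_2-v_1)$, and use the profiles
$$
w_g=\frac{v_g+|r_{3-g}|^2/m_{3-g}^2}{|1-\rho z|^2},\qquad h_g=\frac{m_g+zr_g/m_g}{1-\rho z}.
$$
Expanding $|h_g|^2$ shows that the total spectra are equal. Also $D(w_g\|f_g)=O(\delta)$. By \eqref{bc},
$$
J_g/\sqrt\delta\to\tfrac12\big\{Mb_g(1)^2+\|r_g\|_{(g)}^2/M\big\}.
$$
Hence $\limsup E_\infty/\sqrt\delta\le c_*$.

\emph{Lower bound.} Along any sequence $\rho\uparrow1$, take profiles with equal total spectra and costs at most $E_\infty+\delta=O(\sqrt\delta)$. Write $|1-\rho z|^2w_g=\tilde v_g$ and $(1-\rho z)h_g=m_g+zk_g$. Changing the sign of $h_g$ if needed, assume $m_g\ge0$. Since $D(\tilde v_g\|v_g)\to0$ and $t-1-\log t\ge(\sqrt t-1)^2$, we have $\tilde v_g\to v_g$ in $L^1$. By \eqref{bc}, $m_g^2=O(\delta^{-1/2})$ and $\|k_g\|^2=O(\delta^{1/2})$.

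The function $\tilde v_g+m_g^2+2m_g\re(zk_g)+|k_g|^2$ is the same for both groups. Comparing Fourier coefficients gives
$$
m_1^2-m_2^2=O(1),\qquad m_1k_1-m_2k_2\to d\ \text{ coefficientwise}.
$$
As $d\ne0$ and $\|k_g\|\to0$, it follows that $m_1,m_2\to\infty$ and $m_1/m_2\to1$.

Pass to a subsequence along which $m_1^2\sqrt\delta\to M\in[0,\infty)$ and the bounded sequences $m_gk_g$ converge weakly to limits $r_g$. Then $r_1-r_2=d$. Since $\bar\beta r\to-r$ in $L^2$ for every fixed $r$, the sequence $m_g\beta k_g$ converges weakly to $-r_g$. By \eqref{bc},
$$
\frac{J_g}{\sqrt\delta}\ge\frac{1+o(1)}2\Big\{m_g^2\sqrt\delta\,b_g(1)^2+\frac{\|m_g\beta k_g\|_{(g)}^2}{m_g^2\sqrt\delta}\Big\}.
$$
The left side is bounded and some $r_g$ is nonzero, so $M>0$. Weak lower semicontinuity of the norm and \eqref{cstar} give $\liminf\max_gJ_g/\sqrt\delta\ge c_*$. \qed

\section{Proof of Theorem \ref{thm4}}

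Write $K=K_n$ and $Y=(1-\rho z)X$. In group $g$, the coefficient vector of $Y$ is
$$
y=(\alpha_1,\sigma_g\varepsilon_1,\dots,\sigma_g\varepsilon_{n-1},\alpha_2),
$$
where $\varepsilon$ is standard Gaussian, $\alpha_1=x_0$ and $\alpha_2=-\rho x_{n-1}$. Let $\mathcal SF=\Fe_{K-1}*F-\int F$, and define
$$
Z(y)=\big\|\mathcal S|Y|^2\big\|_{1}\big/\|y\|,\qquad Z(0)=0.
$$
Since $|Y|^2=|1-\rho z|^2|X|^2$, this statistic is a function of $\hat\gamma(0),\dots,\hat\gamma(K-1)$. Its numerator is at most $2\|y\|^2$ and has gradient of norm at most $4\|y\|$. So $Z$ is 6-Lipschitz and homogeneous of degree one.

Let $Z^+(\varepsilon)$ and $Z^-(\varepsilon)$ be the supremum and infimum of $Z(\alpha_1,\varepsilon,\alpha_2)$ over all real $\alpha_1,\alpha_2$. Both are 6-Lipschitz, and in group $g$ we have $\sigma_gZ^-\le Z\le\sigma_gZ^+$. We claim that there are absolute constants $0<c_1\le c_2$ such that, for large $n$,
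\begin{equation}\label{median}
\Pr\big(c_1\sqrt K\le Z^-\le Z^+\le c_2\sqrt K\big)\ge1/2 .
\end{equation}

Put $\mathcal E=\sum_t\varepsilon_tz^t$. For $y=(\alpha_1,\varepsilon,\alpha_2)$ we have $\mathcal S|Y|^2=\alpha_1A_1+\alpha_2A_2+\sqrt nA_3$, where
$$
A_1=\mathcal S(2\re\mathcal E),\qquad A_2=\mathcal S(2\re(z^{-n}\mathcal E)),\qquad A_3=n^{-1/2}\mathcal S|\mathcal E|^2 .
$$
For $1\le k\le K-2$, their coefficients of order $k$ are $1-k/(K-1)$ times, respectively, $\varepsilon_k$, $\varepsilon_{n-k}$ and $n^{-1/2}\sum_t\varepsilon_t\varepsilon_{t+k}$. As $K\le n/4$, all these variables are centered and uncorrelated, with variances in $[3/4,1]$. So the Gram matrix $[\int A_iA_j]$ has a diagonal expectation, with diagonal entries between $(1/2-o(1))K$ and $(2/3+o(1))K$.

Each $A_i(\omega)$ is a Gaussian polynomial of degree at most 2 with variance at most $4K$. Hypercontractivity gives $\mathbb E\|A_i\|_4^4=O(K^2)$, and similarly $\mathbb E\|\mathcal E\|_4^4=O(n^2)$. The operator $\mathcal S$ is self-adjoint and has norm at most 2 on $L^4$. By H\"older's inequality, the gradient of $\int A_iA_j$ in $\varepsilon$ has norm
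$$
O\big\{(\|A_i\|_4+\|A_j\|_4)(1+n^{-1/2}\|\mathcal E\|_4)\big\}.
$$
The Gaussian Poincar\'e inequality shows that each Gram entry has variance $O(K)$.

Consequently, with probability at least $1/2$, the Gram matrix has eigenvalues in $[K/3,K]$, each $\|A_i\|_4$ is at most an absolute multiple of $\sqrt K$, and $n/2\le\|\varepsilon\|^2\le2n$. On this event, the $L^2$ and $L^4$ norms of $A=\mathcal S|Y|^2$ are both comparable to $\|y\|\sqrt K$, uniformly in $\alpha_1,\alpha_2$. The inequalities $\|A\|_2^3/\|A\|_4^2\le\|A\|_1\le\|A\|_2$ give \eqref{median}.

Take $\sigma=4c_2/c_1$ and choose group 2 when $Z>2c_2\sqrt K$. By \eqref{median} and Gaussian concentration about the median, the two error probabilities are at most
$$
\Pr(Z^+>2c_2\sqrt K)\le e^{-c_2^2K/72}\qquad\text{and}\qquad\Pr(Z^-\le c_1\sqrt K/2)\le e^{-c_1^2K/288}.
$$
This proves the theorem with $c=c_1^2/288$. \qed

\section{Proof of Theorem \ref{thm5}}

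The statement for two groups is the classical Chernoff bound, adapted to the conditional likelihood. Let $\mathbf M$ be the matrix of the quadratic form
$$
x^TT_n(f_1)^{-1}x+(1-s)\big(a_2^T\mathbf Wa_2-a_1^T\mathbf Wa_1\big).
$$
Since $a_1^T\mathbf Wa_1\le x^TT_n(f_1)^{-1}x$, we have $\mathbf M\succeq sT_n(f_1)^{-1}$. So the eigenvalues of $\mathbf M$ are bounded above and away from zero. The matrix differs from $T_n(1/f_*)$ only in two $p\times p$ corner blocks. Interlacing and Szeg\H o's theorem give $\log\det\mathbf M=-n\int\log f_*+o(n)$. As $\log a_{g,0}=-\frac12\int\log f_g$,
$$
\mathbb E_1e^{(1-s)(\ell_1-\ell_2)}=\Big(\frac{a_{2,0}}{a_{1,0}}\Big)^{(1-s)(n-p)}\det\{T_n(f_1)\mathbf M\}^{-1/2}=e^{-nC+o(n)} .
$$
Hence, for $\theta\ge0$,
\begin{equation}\label{margin}
P_1(\ell_2\le\ell_1+\theta n)\le e^{-n(C-\theta)+o(n)},
\end{equation}
and the same holds with the groups exchanged. Conversely, let $\tilde P=\mathrm N(0,T_n(f_*))$. As in Step 1 of Lemma \ref{common}, $n^{-1}\log(d\tilde P/dP_g)\to C$ in $\tilde P$-probability for both $g$. So every rule has error at least $e^{-nC-o(n)}$.

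(a) Let $\pi_{\min}$ be the smallest group probability. Apply the lower bound of Theorem \ref{thm1} to the pair attaining $E_{\min}$. The Bayes error for one label is then at least $r_n=\pi_{\min}e^{-nE_{\min}-o(n)}$. Given the parameters, the pairs formed by each label and its summary are independent. So no procedure gets all labels right with probability above $(1-r_n)^I$. Allowing for relabelling multiplies this bound by at most $G!$. The result tends to 0, because $Ir_n\to\infty$.

(b) Choose $K$ so that $\alpha E_K>1$ for every pair. Run the linear rule of Theorem \ref{thm1} for each pair, and assign each individual to a group that wins all its comparisons, if one exists. A union bound over individuals and pairs completes the proof.

(c) Choose $M$ so that $P_g(\|x\|^2>Mn)\le e^{-nC_{\min}}$ for all $g$, and choose $\theta>0$ with $\alpha(C_{\min}-\theta)>1$. With probability tending to 1, the relabelled estimates are close enough to the truth that they change each $\ell_g$ by at most $\theta n/2$, uniformly over $\|x\|^2\le Mn$. An individual in group $g$ can then be misclassified only if $\|x\|^2>Mn$, or if $\ell_j\le\ell_g+\theta n$ for some $j\ne g$ at the true parameters. These events do not involve the estimates. By \eqref{margin}, their union over all individuals has probability at most $IGe^{-n(C_{\min}-\theta)+o(n)}\to0$. \qed

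\end{document}
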